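\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\mbar}{\overline{m}_n}
\newcommand{\RCC}{\textup{RCC}}

\title{A Short Proof of Exact Size for the Refined Conditional Chi-Squared
Test in Moment Inequality Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the finite sample and uniform asymptotic
properties of Cox and Shi's refined conditional chi-squared test. In the normal
model, the test rejects when a tail area along a normal ray of the null
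polyhedron is small, and this tail area has a nondecreasing density. Validity,
exact size, and the irrelevance of very slack inequalities are all derived from
that density. When the variance is estimated, a small explicit displacement of
the data reduces the test to its known-variance version, whose rejection region
is built from boundedly many convex sets. Uniform validity follows without
taking a limit of polyhedra.
\end{abstract}

\section{Introduction}

Many partially identified models restrict their parameters through moment
inequalities, and confidence sets for them are usually computed by running a
test at a great many parameter values. The refined conditional chi-squared (RCC)
test of \citet[CS hereafter]{CS} is well suited to this task, because its
critical value can be read off from the solution of a single quadratic program.
CS prove that the test has exact size and adapts to slack inequalities, first in
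the normal model (their Theorem~1) and then asymptotically (their
Theorem~2).\footnote{Numbered results of CS refer to the August 2020 version of
arXiv:1907.06317.}

The proofs are much harder than the test. The finite sample proof uses two
partition lemmas, a bound for translated cones imported from \citet{AM}, a second
bound for the refinement, a long verification that two sets coincide, and a
subsequence argument for slack inequalities. The asymptotic proof passes to a
limit of the null polyhedra. Because ranks can drop in the limit, it needs seven
further lemmas, including an inductive construction of redundant inequalities
that force the polyhedra to converge.

We reprove both theorems, using none of these lemmas. First, we work with the
$p$-value of the test. The sample space splits into rays normal to the null
polyhedron, and one algebraic identity shows that the rays fit together inside
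it. On each ray the normal density is a reference density times $e^{-\lambda t}$
with $\lambda\ge0$. The reference tail area therefore has a convex distribution
function. Convexity gives the size bound, with or without the refinement, in one
step. It also bounds the probability that the $p$-value is close to $\alpha$,
which reduces the result on slack inequalities to a deterministic inequality.

Second, we compare the feasible test with the normal model for the \emph{same}
polyhedron at each sample size. A small displacement of the data replaces the
estimated variance by the true one and leaves the active inequalities exactly as
they were. The known-variance rejection region is built from boundedly many
convex sets, over which the normal approximation is uniform. No limiting
polyhedron appears, so a drop in rank is no obstacle to validity.

The closest earlier arguments are those of CS and \citet{AM}. The latter prove
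validity of the unrefined test for cones, conjectured in the isotonic case by
\citet{WD} and \citet{IH}, by combining polar coordinates with a monotone
likelihood ratio. We use both ingredients. The partition by active inequalities
and the extension of the rays into the polyhedron are due to CS, who explain the
refinement by conditioning on a ray in their Example~2.1. Our identity
\eqref{eq:identity} is the truncation calculation behind the conditional test of
\citet{ARP}, and integration along normal rays is the method of Steiner-type
formulas \citep{HLW}.

Two general ideas are also borrowed. That monotone likelihood ratios yield
$p$-values with convex distribution functions is known in multiple testing
\citep{ZSS,EPG}. Uniformity of weak convergence over convex sets is due to
\citet{RR}; we include a short proof of the case we need. More recently,
\citet{CSS} extend the test to estimated coefficient matrices, again through
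convergence of the constraint sets. We do not treat that extension.

Section 2 defines the test and states the two theorems. Section 3 concludes.
Appendix A proves the finite sample theorem and Appendix B the asymptotic one.

\section{Full-Vector Inference}

Let $\mbar(\theta)=n^{-1}\sum_{i=1}^n m(W_i,\theta)\in\R^{d_m}$, where the data
have joint distribution $F$. The identified set is
\[
\Theta_0(F)=\{\theta\in\Theta: A\E_F\mbar(\theta)\le b\}.
\]
The $d_A\times d_m$ matrix $A$, with rows $a_j'$, and the vector $b$ are
nonrandom and may vary with $\theta$ and $n$. Zero rows, repeated rows, and pairs
of opposite rows are all allowed. A subscript $J\subseteq\{1,\dots,d_A\}$ selects
rows. We write $\|a\|_\Sigma=(a'\Sigma a)^{1/2}$, $\Phi$ for the standard normal
distribution function, and $H_r(s)=\Pr(\chi^2_r>s)$.

\subsection{Test Construction}

Given a positive definite variance estimator
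$\widehat\Sigma=\widehat\Sigma_n(\theta)$, let $\hat\mu$ attain
\[
T_n=\min_{\mu:A\mu\le b}
n(\mbar(\theta)-\mu)'\widehat\Sigma^{-1}(\mbar(\theta)-\mu).
\]
Call row $j$ \emph{active} if $a_j'\hat\mu=b_j$, and let $\hat r$ be the rank of
the active rows. If $\hat r\neq1$, put $\hat\tau=0$. If $\hat r=1$, take an
active row $a_i\ne0$ and put
\begin{equation}\label{eq:tau}
\hat\tau=\min_{j}
\frac{\sqrt n\,\|a_i\|_{\widehat\Sigma}\,(b_j-a_j'\hat\mu)}
{\|a_i\|_{\widehat\Sigma}\|a_j\|_{\widehat\Sigma}-a_i'\widehat\Sigma a_j},
\end{equation}
where a ratio with zero denominator counts as $+\infty$. The choice of $i$ does
not matter: either all nonzero active rows define the same half-space, or two of
them point in opposite directions and $\hat\tau=0$. The RCC test is
\[
\phi_n^{\RCC}(\theta,\alpha)=1\{T_n>\chi^2_{\hat r,1-\hat\beta}\},
\qquad \hat\beta=2\alpha\Phi(\hat\tau).
\]
Throughout, $\alpha\in(0,1/2]$, the range in which this quantile is always
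defined.\footnote{CS use the same range in their Lemma 6.} The reduced test
$\phi^{\RCC}_{n,J}$ is defined in the same way from $(A_J,b_J)$.

Since $T_n>0$ forces $\hat r\ge1$, we have $\phi_n^{\RCC}=1\{\hat p<\alpha\}$,
where
\begin{equation}\label{eq:p}
\hat p=\frac{H_{\hat r}(T_n)}{2\Phi(\hat\tau)}\quad\text{if }T_n>0,
\qquad \hat p=1\quad\text{if }T_n=0.
\end{equation}

\subsection{Finite Sample Properties}

\begin{theorem}[CS, Theorem 1]\label{thm:normal}
For each $\theta\in\Theta_0(F)$, let
$\sqrt n(\mbar(\theta)-\E_F\mbar(\theta))\sim N(0,\Sigma_n(\theta))$ with
$\Sigma_n(\theta)$ positive definite, and let
$\widehat\Sigma_n(\theta)=\Sigma_n(\theta)$ almost surely.
\begin{enumerate}
\item[\textup{(a)}] $\E_F\phi_n^{\RCC}(\theta,\alpha)\le\alpha$ for every
$\theta\in\Theta_0(F)$.
\item[\textup{(b)}] Equality holds when $A\E_F\mbar(\theta)=b$ and $A\ne0$.
\item[\textup{(c)}] Fix $J$ and a sequence $\theta_s\in\Theta_0(F)$. Suppose
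that each $j\notin J$ has $a_j\neq0$ and
$(a_j'\E_F\mbar(\theta_s)-b_j)/\|a_j\|_{\Sigma_n(\theta_s)}\to-\infty$ as
$s\to\infty$. Then
\[
\Pr{}_F\big(\phi_n^{\RCC}(\theta_s,\alpha)\ne
\phi_{n,J}^{\RCC}(\theta_s,\alpha)\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) The proof of part (c) gives an explicit bound,
displayed in \eqref{eq:idi}.

(2) CS print $\|a_j\|$ in part (c), but their proof takes this norm after
standardizing the variance, which is the condition stated above. The Euclidean
condition implies it whenever $\Sigma_n(\theta_s)$ is bounded, and is
insufficient in general. To see this, take $n=1$, $A=1$, $b=0$, $J=\emptyset$,
$\theta_s=s$, and $m(W,\theta)=\theta(W-1)$ with $W\sim N(0,1)$. The mean tends
to $-\infty$, yet the full test rejects with a fixed positive probability and the
reduced test never rejects.

\subsection{A Simple Example}

\begin{example}\upshape
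Take $A=I_2$, $b=0$, and $X=\sqrt n\,\mbar\sim N(\mu,I_2)$ with $\mu\le0$. Up to
a null set, the plane consists of three families of rays: those running right
from a point of the negative diagonal, those running up from such a point, and
those running from the origin into the positive quadrant.

On a ray of the first family, $t=X_1$ has density proportional to
$e^{-t^2/2}e^{\mu_1t}$ on $(X_2,\infty)$. Its tail area computed as if $\mu=0$ is
$U=(1-\Phi(X_1))/(1-\Phi(X_2))$. The second family is symmetric. On a ray of the
third family with direction $u$, $t=\|X\|$ has density proportional to
$te^{-t^2/2}e^{(u'\mu)t}$, and the corresponding tail area is
$U=e^{-\|X\|^2/2}$. In each case the test rejects exactly when $U<\alpha$. The
factor involving $\mu$ is nonincreasing in $t$, so it can only move mass toward
larger values of $U$.
\end{example}

\subsection{Asymptotics}

Now let $\widehat\Sigma_n(\theta)$ be the sample variance matrix of
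$m(W_i,\theta)$. The test may be defined arbitrarily when this matrix is
singular. Let $D_F(\theta)$ be the diagonal matrix with entries
$\sigma^2_{F,j}(\theta)=\mathrm{Var}_F(m_j(W_i,\theta))$.

\begin{assumption}\label{as:iid}
There are constants $\epsilon>0$ and $M<\infty$ such that, whenever
$F\in\mathcal F$ and $\theta\in\Theta_0(F)$, the $W_i$ are i.i.d., the
correlation matrix of $m(W_i,\theta)$ has determinant greater than $\epsilon$,
and every $j$ satisfies $\sigma_{F,j}(\theta)>0$ and
$\E_F|m_j(W_i,\theta)/\sigma_{F,j}(\theta)|^{2+\epsilon}\le M$.
\end{assumption}

\begin{theorem}[CS, Theorem 2]\label{thm:iid}
Let Assumption \ref{as:iid} hold.
\begin{enumerate}
\item[\textup{(a)}] $\limsup_{n\to\infty}\sup_{F\in\mathcal F}
\sup_{\theta\in\Theta_0(F)}\E_F\phi_n^{\RCC}(\theta,\alpha)\le\alpha$.
\end{enumerate}
Next let $F_n\in\mathcal F$ and $\theta_n\in\Theta_0(F_n)$ satisfy
$A(\theta_n)D_{F_n}^{1/2}(\theta_n)\to A_\infty$, and put
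$g_n=\sqrt n(b(\theta_n)-A(\theta_n)\E_{F_n}\mbar(\theta_n))$.
\begin{enumerate}
\item[\textup{(b)}] If $g_n\to0$, $A_\infty\ne0$, and
$\rk A_K(\theta_n)=\rk A_{\infty,K}$ for all $n$ and all
$K\subseteq\{1,\dots,d_A\}$, then
$\E_{F_n}\phi_n^{\RCC}(\theta_n,\alpha)\to\alpha$.
\item[\textup{(c)}] If $g_{n,j}\to\infty$ for all $j\notin J$, then
$\Pr_{F_n}(\phi_n^{\RCC}(\theta_n,\alpha)\ne
\phi_{n,J}^{\RCC}(\theta_n,\alpha))\to0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) CS impose the rank condition in part (c) as well.
Our proof does not need it there. Theorem \ref{thm:general} in Appendix B covers
data that are not i.i.d.

(2) CS print $D_{F_n}$ where we have $D_{F_n}^{1/2}$, the scaling used in their
limiting argument. If the variances are bounded away from zero and infinity, the
printed condition implies ours along subsequences, which suffices. In general the
square root is needed. Take $m(W_i,\theta_n)\sim N(-\sigma_n/\sqrt n,\sigma_n^2)$,
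$A=\sigma_n^{-2}$, and $b=0$. The rejection probability then has a limit in
$(0,\alpha)$, although the printed hypotheses of (b) hold if $\sigma_n\to\infty$,
and those of (c), with $J=\emptyset$, hold if $\sigma_n\to0$.

\section{Conclusion}

The finite sample theory of the RCC test rests on a tail area with a
nondecreasing density. The asymptotic theory needs two more facts: the $p$-value
is stable under small changes of the variance matrix, and its level sets are
built from convex sets. Both hold uniformly over null polyhedra with a given
number of inequalities, so the polyhedra need not converge.

\appendix
\section{Proof of Theorem \ref{thm:normal}}

Write $d=d_m$. For an invertible matrix $L$, put
\begin{equation}\label{eq:std}
y=\sqrt nL^{-1}(\mbar-\E_F\mbar),\qquad
S=L^{-1}\widehat\Sigma(L^{-1})',\qquad
g=\sqrt n(b-A\E_F\mbar).
\end{equation}
Replacing $(\mbar,\widehat\Sigma,A,b,n)$ by $(y,S,AL,g,1)$ changes none of $T_n$,
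$\hat r$, $\hat\tau$. We use these coordinates and rename $AL$ as $A$. The null
hypothesis says that $g\ge0$, that is, $0\in C=\{x:Ax\le g\}$. Denote the
$p$-value \eqref{eq:p} by $p(y,S)$, and write $p(x)=p(x,I)$. Let $p_J$ be its
analogue for the reduced test.

The same three quantities are unchanged if we delete a zero row, multiply an
inequality by a positive number, or keep only the tightest of several
inequalities with the same $a_j$. We may thus \emph{normalize} any system so that
the $a_j$ are distinct unit vectors.

Let $F_K$ be the set of points of $C$ at which exactly the rows in $K$ hold with
equality, and let $V_K$ be the convex cone generated by $\{a_j:j\in K\}$. By the
Karush--Kuhn--Tucker conditions, a point $w\in F_K$ satisfies
\begin{equation}\label{eq:kkt}
w=\operatorname*{argmin}_{z\in C}\,(y-z)'S^{-1}(y-z)
\quad\Longleftrightarrow\quad S^{-1}(y-w)\in V_K .
\end{equation}
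Taking $S=I$ shows that the convex sets $F_K+V_K$ partition $\R^d$. For a
normalized system with $S=I$, and for $w\in F_K$ and $i\in K$, the quantity
$\hat\tau$ is
\begin{equation}\label{eq:tauw}
\tau(w)=\min_{j\ne i}\frac{g_j-a_j'w}{1-a_i'a_j}\qquad(\min\emptyset=\infty).
\end{equation}
This vanishes when $|K|\ge2$, so the formula is correct for every rank $r\geq1$.

\subsection{Auxiliary Lemmas}

Let $X\sim N(0,I_d)$ and $G(\gamma)=\Pr(p(X)<\gamma)$. Let $A_K^+$ denote the
Moore--Penrose inverse of $A_K$. The first lemma describes $G$.

\begin{lemma}\label{lem:G}
Suppose $g\ge0$.
\begin{enumerate}
\item[\textup{(a)}] For $\gamma\in(0,1)$ and $\eta>0$, we have
$G(\gamma)\le\gamma$ and $G(\gamma)-G(\gamma-\eta)\le\eta/(1-\gamma)$.
\item[\textup{(b)}] If $A\ne0$ and $g=0$, then $G(\alpha)=\alpha$. More
generally, $G(\alpha)\to\alpha$ along any sequence of systems in $\R^d$ with
$A\ne0$ and $\bar\lambda:=\max_K\|A_K^+g_K\|\to0$.
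\end{enumerate}
\end{lemma}

The second lemma bounds the effect of distant inequalities.

\begin{lemma}\label{lem:far}
Suppose $g\ge0$. Let $R=(y'S^{-1}y)^{1/2}$ and
$\delta=\min\{g_j/\|a_j\|_S:j\notin J,\ a_j\ne0\}$. If $R<\delta$, then
$0\le p(y,S)-p_J(y,S)\le\Phi((R-\delta)/2)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:normal}}

Take $L=\Sigma_n(\theta)^{1/2}$, so that $y\sim N(0,I)$, $S=I$, and the rejection
probability is $G(\alpha)$. Parts (a) and (b) follow at once from Lemma
\ref{lem:G}.

In part (c), the hypothesis says that $\delta\to\infty$. Put
$\eta=\Phi(-\delta/4)$. If $\|y\|<\delta/2$ and the two tests disagree, Lemma
\ref{lem:far} gives $\alpha-\eta\le p_J(y)<\alpha$. Applying Lemma \ref{lem:G}(a)
to the reduced system, we obtain
\begin{equation}\label{eq:idi}
\Pr{}_F(\phi_n^{\RCC}\ne\phi_{n,J}^{\RCC})
\le H_d(\delta^2/4)+2\Phi(-\delta/4)\to0 .
\end{equation}
\qed

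\subsection{Proof of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:G}]
If $A=0$, then $p\equiv1$ and (a) is trivial. Otherwise, normalize the system.
For each $K\ne\emptyset$, each $w\in F_K$, and each unit vector $u\in V_K$,
consider the ray
\[
\{w+tu:\ t>-\tau(w)\}.
\]

\emph{Step 1: the rays partition $\R^d$ up to a null set.} By \eqref{eq:kkt},
their parts with $t>0$ partition the complement of $C$. Values $t\le0$ occur only
when $K=\{i\}$, and then $u=a_i$. Any $x$ can be written as $x=w+ta_i$ with
$t=a_i'x-g_i$ and $a_i'w=g_i$. For $j\ne i$,
\begin{equation}\label{eq:identity}
(a_i'x-g_i)-(a_j'x-g_j)=(1-a_i'a_j)\Big(t+\frac{g_j-a_j'w}{1-a_i'a_j}\Big).
\end{equation}
So, with $\tau(w)$ given by \eqref{eq:tauw}, $-\tau(w)<t\le0$ holds exactly when
$x\in C$ and $i$ is the unique maximizer of $a_j'x-g_j$. In that case
$\tau(w)>0$, so $w\in F_{\{i\}}$ automatically. Hence every point of $C$ with a
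unique maximizer lies on exactly one ray. Ties are confined to finitely many
hyperplanes, because the $a_j$ are distinct.

\emph{Step 2: the law of $X$ on a ray.} Fix $K$, and let $r=\rk A_K$. The point
$w$ varies in $\{w:A_Kw=g_K\}$, and $tu$ varies in the orthogonal $r$-dimensional
space spanned by $V_K$. Using polar coordinates in the latter, Lebesgue measure
is $t^{r-1}\,dt\,du\,dw$. (For $K=\{i\}$ this is just $dt\,dw$, for either sign
of $t$.) Also $\|w+tu\|^2=\|w\|^2+2t\,u'w+t^2$. Therefore, given the ray that
contains $X$, the coordinate $t$ has density proportional to
\[
\rho_r(t)e^{-\lambda t}\ \text{ on }(-\tau,\infty),
\qquad\text{where }\rho_r(t)=t^{r-1}e^{-t^2/2},\quad\lambda=u'w .
\]
Writing $u=\sum_{j\in K}v_ja_j$ with $v_j\ge0$ gives
$\lambda=\sum_{j\in K}v_jg_j\ge0$.

\emph{Step 3: the tail area.} Let $Q_r(t)=\int_t^\infty\rho_r$ and
$U=Q_r(t)/Q_r(-\tau)$. On each ray, $t\mapsto U$ is a decreasing bijection onto
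$(0,1)$ whose derivative is proportional to $\rho_r(t)$. The conditional density
of $U$ is thus proportional to $e^{-\lambda t(U)}$, which is nondecreasing in
$U$. Averaging over rays, the distribution function of $U$ is convex on $[0,1]$
and rises from $0$ to $1$. It therefore lies below the diagonal, and its slope on
$[0,\gamma]$ is at most $1/(1-\gamma)$.

If $X\notin C$, then $U=p(X)$, because $Q_r(t)/Q_r(0)=H_r(t^2)$ and
$Q_r(-\tau)/Q_r(0)=2\Phi(\tau)$; recall that $\tau=0$ unless $r=1$. If $X\in C$,
then $p(X)=1$, while $r=1$ and $t\le0$ give $U\ge1/2$. Thus $p(X)<1$ implies
$p(X)=U$, which proves (a). Moreover, $G(\alpha)=\Pr(U<\alpha)$. If $g=0$, then
$\lambda=0$ on every ray, so $U$ is uniform and $G(\alpha)=\alpha$.

It remains to prove the last claim, which is used only in Appendix B. Let $K$ be
the active set at $w$ before normalization. Since $u$ lies in the row space of
$A_K$, we have $\lambda=u'A_K^+A_Kw=u'A_K^+g_K\le\bar\lambda$. The conditional
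probability that $U<\alpha$ is
$\int_c^\infty\rho_re^{-\lambda t}dt\big/\int_{-\tau}^\infty\rho_re^{-\lambda t}dt$,
where $Q_r(c)=\alpha Q_r(-\tau)$. Replacing $\lambda$ by $0$ changes each
integral by at most $\int_\R|\rho_r(t)|(e^{\bar\lambda|t|}-1)\,dt\to0$. Since
$Q_r(-\tau)\ge Q_r(0)>0$ and $r\le d$, the ratio tends to $\alpha$ uniformly over
rays.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
Change coordinates so that $S=I$, delete zero rows, and scale the others to unit
length. Let $w$ be the projection of $y$ onto $\{x:A_Jx\le g_J\}$. This convex
set contains $0$, so $\|w\|\le R$, and $g_j-a_j'w\ge\delta-R>0$ for $j\notin J$.
Hence $w$ is also the projection onto $C$, and the two tests have the same
statistic and the same active rows.

The $p$-values can then differ only if the statistic is positive and the rank is
one. In that case $\tau=\min(\tau_J,\tau')$, where $\tau_J$ and $\tau'$ are the
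minima in \eqref{eq:tau} over $j\in J$ and $j\notin J$. The denominators are at
most $2$, so $\tau'\ge(\delta-R)/2$. Now
$p_J/p=\Phi(\tau)/\Phi(\tau_J)\in[\Phi(\tau'),1]$ and $p\le1$, so
$0\le p-p_J\le\Phi(-\tau')$.
\end{proof}

\section{Proof of Theorem \ref{thm:iid} and General Asymptotic Results}

\subsection{A General Asymptotic Theorem}

Consider a sequence $(F_n,\theta_n)$ with $\theta_n\in\Theta_0(F_n)$, where $n$
may run along a subsequence. Given nonrandom invertible matrices $L_n$, define
$(Y_n,S_n,g_n)$ by \eqref{eq:std}, and let $A_n=A(\theta_n)L_n$ have rows
$a_{n,j}'$.

\begin{theorem}\label{thm:general}
Suppose $Y_n\to_dN(0,I)$ and $S_n\to_pI$.
\begin{enumerate}
\item[\textup{(a)}]
$\limsup_n\E_{F_n}\phi_n^{\RCC}(\theta_n,\alpha)\le\alpha$.
\item[\textup{(b)}] If $g_n\to0$, $A_n\to A_0\ne0$, and
$\rk A_{n,K}=\rk A_{0,K}$ for all $n$ and $K$, then
$\E_{F_n}\phi_n^{\RCC}(\theta_n,\alpha)\to\alpha$.
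\item[\textup{(c)}] If $g_{n,j}/\|a_{n,j}\|\to\infty$ for all $j\notin J$, with
the ratio read as $\infty$ for a zero row, then
$\Pr_{F_n}(\phi_n^{\RCC}(\theta_n,\alpha)\ne
\phi_{n,J}^{\RCC}(\theta_n,\alpha))\to0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Theorem 3 of CS, with the square root noted in Section
2.4, follows by arguing along subsequences, taking $L_n=D_n^{1/2}\Omega^{1/2}$ in
their notation, and rescaling rows. Their corollaries for subvector inference are
deduced from their Theorems 1 and 3, so they too can be based on the present
proofs.

\subsection{Auxiliary Lemmas for Theorem \ref{thm:general}}

The first lemma removes the estimated variance and the second removes
non-normality. Both are uniform over all systems with at most $d_A$ rows and
$g\ge0$.

\begin{lemma}\label{lem:move}
For $S$ positive definite, let $\kappa=\max(\|S\|,\|S^{-1}\|)$, in operator norm.
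Each system has a measurable map $x=x(y,S)$ such that
\[
\|x-y\|\le\kappa(\kappa-1)\|y\|\qquad\text{and}\qquad
|p(y,S)-p(x)|\le\omega(\kappa),
\]
where $\omega$ depends only on $d$, and $\omega(\kappa)\to0$ as $\kappa\to1$.
\end{lemma}

\begin{lemma}\label{lem:convex}
If $X_n\to_dN(0,I)$, then $\Pr(p(X_n)<\gamma)-G(\gamma)\to0$, uniformly over
systems and over $\gamma\in(0,1)$.
\end{lemma}

\subsection{Proof of Theorems \ref{thm:iid} and \ref{thm:general}}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Take any $F_n\in\mathcal F$ and $\theta_n\in\Theta_0(F_n)$. The correlation
matrix $\Omega_n$ of $m(W_i,\theta_n)$ has trace $d$ and determinant above
$\epsilon$, so its eigenvalues lie in $[\epsilon d^{1-d},d]$. Let
$L_n=D_{F_n}^{1/2}(\theta_n)\Omega_n^{1/2}$. The vectors
$L_n^{-1}(m(W_i,\theta_n)-\E_{F_n}m(W_i,\theta_n))$ are i.i.d.\ with mean zero,
variance $I$, and uniformly bounded moments of order $2+\epsilon$. Lyapunov's
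central limit theorem and the weak law for triangular arrays give
$Y_n\to_dN(0,I)$ and $S_n\to_pI$.

For part (a), apply Theorem \ref{thm:general}(a) to a sequence that comes within
$1/n$ of the supremum. For parts (b) and (c), every subsequence has a further
subsequence along which $\Omega_n$ converges to a positive definite $\Omega$.
Along it, $A_n\to A_\infty\Omega^{1/2}$, and Theorem \ref{thm:general}(b,c)
applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $p_n$ and $G_n$ correspond to the system $(A_n,g_n)$, and let
$\hat p_n=p_n(Y_n,S_n)$. By Lemma \ref{lem:move}, the point $X_n=x(Y_n,S_n)$
satisfies $X_n\to_dN(0,I)$ and $\hat p_n-p_n(X_n)\to_p0$. For $\gamma\in(0,1)$
and small $\eta>0$, Lemma \ref{lem:convex} then gives
\[
G_n(\gamma-\eta)-o(1)\le\Pr(\hat p_n<\gamma)\le G_n(\gamma+\eta)+o(1).
\]
By Lemma \ref{lem:G}(a),
$|G_n(\gamma\pm\eta)-G_n(\gamma)|\le\eta/(1-\gamma-\eta)$. Letting $\eta\to0$,
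\begin{equation}\label{eq:transfer}
\Pr(\hat p_n<\gamma)-G_n(\gamma)\to0 .
\end{equation}

Part (a) follows because $G_n(\alpha)\le\alpha$.

In part (b), the rank condition keeps the positive singular values of each
$A_{n,K}$ away from zero. Hence $A_{n,K}^+$ is bounded and $\bar\lambda\to0$, and
Lemma \ref{lem:G}(b) gives $G_n(\alpha)\to\alpha$.

In part (c), the quantities in Lemma \ref{lem:far} satisfy $R=O_p(1)$ and
$\delta\to_p\infty$. Fix $\eta\in(0,\alpha)$. Outside an event of vanishing
probability, the tests can disagree only if the reduced $p$-value lies in
$[\alpha-\eta,\alpha)$. By \eqref{eq:transfer} and Lemma \ref{lem:G}(a) for the
reduced system, this has probability at most $2\eta+o(1)$.
\end{proof}

\subsection{Proof of Auxiliary Lemmas \ref{lem:move} and \ref{lem:convex}}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Let $w$ be the minimizer in \eqref{eq:kkt}, and put
\[
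v=S^{-1}(y-w),\qquad x=w+v .
\]
By \eqref{eq:kkt}, $w$ is also the Euclidean projection of $x$ onto $C$. So
$(y,S)$ and $(x,I)$ have the same active rows, and their statistics are $v'Sv$
and $v'v$. Since $0\in C$, we have
$\|v\|^2\le\kappa\,v'Sv\le\kappa\,y'S^{-1}y\le\kappa^2\|y\|^2$. The first bound
now follows from $y-x=(S-I)v$.

If $v=0$, both $p$-values equal one. Otherwise the two statistics are within a
factor $\kappa$ of each other. So are the denominators in \eqref{eq:tau}, because
\[
\|a_i\|_S\|a_j\|_S-a_i'Sa_j=\tfrac12\inf_{c>0}\|ca_i-a_j/c\|_S^2 .
\]
The numerators are within a factor $\kappa^{1/2}$, as they share the same $w$.
Hence the two values of $\tau$ are both $0$, both $\infty$, or within a factor
$\kappa^{3/2}$. The functions $s\mapsto H_r(e^s)$, for $1\le r\le d$, and
$s\mapsto1/(2\Phi(e^s))$ are bounded and uniformly continuous on $\R$. By
\eqref{eq:p}, this gives the second bound.
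\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Normalize the system, and consider the part of $\{x:p(x)<\gamma\}$ in the convex
set $F_K+V_K$. On this set, the projection $w$ is an affine function of $x$. For
$K=\emptyset$ the part is empty. For $|K|\ge2$ it is obtained by removing the
convex subset where $\|x-w\|^2\le\chi^2_{r,1-\gamma}$. For $K=\{i\}$ it is
defined by
\[
t=a_i'x-g_i>0,\qquad 1-\Phi(t)-\gamma\Phi(\tau(w))<0 .
\]
This is a convex set, because $\tau$ is concave and nonnegative (or identically
$\infty$), and $\Phi$ is concave and increasing on $[0,\infty)$. Thus
$1\{p<\gamma\}$ is a signed sum of at most $2^{d_A+1}$ indicators of convex Borel
sets. The lemma now follows from the theorem of \citet{RR} that, for
$X\sim N(0,I)$ and $X_n\to_dX$,
\[
\sup\{|\Pr(X_n\in B)-\Pr(X\in B)|:\ B\text{ convex and Borel}\}\to0 .
\]

For completeness, here is a proof of that statement. By Skorokhod's
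representation we may assume $X_n\to X$ almost surely. Let $B^\eta$ be the convex
set of points within distance $\eta$ of $B$, and let $h=3\sqrt d\,\eta$. Suppose
$\|X_n-X\|\le\eta$ and exactly one of the two points lies in $B$. Then $X$ is
within $\eta$ of a boundary point $z$ of $B$, so $X\in B^\eta$. Let $\nu$ be the
outer unit normal of a supporting hyperplane at $z$. One of the $2d$ signed
coordinate vectors $e$ has $\nu'e\ge d^{-1/2}$. For it,
$\nu'(X+he-z)\ge2\eta$, so $X+he\notin B^\eta$. The set
$\{x\in B^\eta:x+he\notin B^\eta\}$ meets each line parallel to $e$ in an
interval of length at most $h$, so its normal probability is at most $h$. The
supremum is therefore at most $\Pr(\|X_n-X\|>\eta)+2dh$. Let $n\to\infty$ and
then $\eta\to0$.
\end{proof}

\end{document}
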